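# Partial Participation in Row-wise Fusion: An Exact Convergence Boundary for Linearized ADMM

Claude

*Autonomous unpublished manuscript*

**Abstract.** RowFed (Zhou, Li and Zheng 2025) computes a row-wise fusion estimator by linearized ADMM. In each round a random set of clients moves, while the server updates every multiplier. We determine how little participation this scheme tolerates when its penalty parameter is fixed. Let $r$ be the participation probability, $s$ the normalized step size, and $\omega\ge1$ an extrapolation weight, which equals $1$ in RowFed. If $(2\omega+1)\,r\,(1-s/2)>1$, the iteration converges almost surely on every convex problem. If the inequality is reversed, it diverges exponentially, almost surely, on a nonsingular linear system. For $r<1/(2\omega+1)$ and arbitrarily small steps, we construct row-wise fusion data on which the oracle estimator is the unique global minimizer of the MCP or SCAD objective, yet the iteration converges to it with probability zero.

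**Keywords:** Personalized federated learning, Row-wise fusion, Partial participation, Linearized ADMM, Lower bounds

## 1. Introduction

Row-wise fusion lets clients share the effects of some covariates while keeping the others personal. Zhou, Li and Zheng (2025) formalize this through the SROF estimator and give an oracle theorem for it. Their algorithm, RowFed, is intended for federations so large that few clients can answer in any one round.

Their convergence theorem allows every participation probability $r>0$ and bounds the sum of squared iterate gaps by $O(1/r)$. It assumes that the ADMM penalty $\rho$ grows geometrically, which forces the step sizes to be summable. Their Algorithm 1, however, takes a fixed $\rho$. We ask how far the guarantee can be extended to this fixed-penalty algorithm.

The answer is governed by one number,
$$\mathcal P=(2\omega+1)\,r\,(1-s/2),$$
whose ingredients are defined in Section 2. Convergence is guaranteed when $\mathcal P>1$ and can fail when $\mathcal P<1$. Low participation therefore does more than slow RowFed down, and a small step does not repair it.

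**Challenge.** Growth of second moments does not imply divergence, because it may come from rare sample paths. A lower bound that matches the convergence theorem must make the typical path follow the second moment. For row-wise fusion, this has to be arranged through the data alone, since the constraint matrix is prescribed. The iteration is also nonlinear, and it can leave a neighborhood of the solution and later return.

**Our Contributions.**

1. **A convergence region.** For $\mathcal P>1$ we prove almost sure convergence and summable residuals on every convex problem, with arbitrary dependence among the clients within a round. A local version covers MCP and SCAD.
2. **A matching almost sure lower bound.** At every parameter value with $r<1$ and $\mathcal P<1$, we give a linear system on which almost every run diverges, from every nonzero start.
3. **An oracle estimator that is never reached.** For $r<1/(2\omega+1)$ we produce failure within SROF itself, with nonsingular local designs and arbitrarily small steps. The example fuses a different pair of clients in each of several rows.

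### 1.1. Related Work and Our Distinctions

**Sharp deterministic step sizes.** With full participation, the iteration is a primal-dual method of the type studied by Chambolle and Pock (2011) and Condat (2013). The optimal constant $4/3$ for linearized ADMM is due to He, Ma and Yuan (2020); see also Li and Yan (2022). Banert, Upadhyaya and Giselsson (2023) obtain the tight constant $4/(1+2\omega)$ for the Chambolle–Pock method. These constants are the case $r=1$, $L=0$ of our boundary.

**Randomized block updates.** Dang and Lan (2014), Gao, Xu and Zhang (2016) and Xu (2017) compensate for sampling by enlarging the extrapolation or shortening the multiplier step. In our notation they take $\omega=1/r$ or $\omega\ge1/r$, which excludes RowFed whenever $r<1$. They allow nonsmooth client terms, and the last two allow block-adapted steps; we treat neither. Sun, Luo and Ye (2015) report from simulations that independently randomized ADMM can diverge.

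**Techniques.** Our upper bound combines the usual weighted distance with the Lagrangian descent estimate also used by Zhou, Li and Zheng. It ends with the quasi-Fejér argument of Combettes and Pesquet (2015). The lower bounds use an uncertainty principle in the style of Donoho and Stark (1989) and weak-noise averaging as in Arnold, Papanicolaou and Wihstutz (1986).

To our knowledge, the boundary for $r<1$ and the two almost sure constructions are new.

## 2. Problem Formulation

### 2.1. Model

Client $m\in[M]$ has data $(X_m,Y_m)$ and coefficients $\Theta_m\in\mathbb R^{p\times q}$. We write $\|\cdot\|$ for the Euclidean or Frobenius norm. SROF minimizes $f(\Theta)+h(A\Theta)$, where
$$f(\Theta)=\frac1{2M}\sum_m\|Y_m-X_m\Theta_m\|^2,\qquad h(\Phi)=\sum_d p_{\lambda_d}(\|\Phi_{(d)}\|).$$
The matrix $A\Theta$ lists all rows $\Theta_{m(j)}$, for which $\lambda_d=\lambda_1>0$, and all differences $\Theta_{m(j)}-\Theta_{m'(j)}$, for which $\lambda_d=\lambda_2>0$. Thus $A^\top A=((M+1)I-\mathbf 1\mathbf 1^\top)\otimes I_p$. The penalty is the lasso, MCP with $\gamma>1/\rho$, or SCAD with $\gamma>1+1/\rho$.

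More generally, a *convex problem* consists of a convex $f$ with $L$-Lipschitz gradient, a closed proper convex $h$, and any matrix $A$. We require that it have a KKT pair:
$$\nabla f(\Theta^\star)+A^\top\Gamma^\star=0,\qquad \Gamma^\star\in\partial h(A\Theta^\star).$$
SROF with the lasso penalty is an example.

### 2.2. Background on the RowFed Iteration

Let $\mathcal L_\rho(\Theta,\Phi,\Gamma)=f(\Theta)+h(\Phi)+\langle\Gamma,A\Theta-\Phi\rangle+\frac\rho2\|A\Theta-\Phi\|^2$. Let $\xi_m^t\in\{0,1\}$ indicate whether client $m$ participates in round $t$. For fixed $\rho,\eta>0$ and $\omega\ge1$, we study
$$
\begin{aligned}
\Phi^{t+1}&=\arg\min_\Phi\mathcal L_\rho(\Theta^t,\Phi,\Gamma^t),& R^t&=A\Theta^t-\Phi^{t+1},\\
\Gamma^{t+1}&=\Gamma^t+\rho R^t,& G^t&=\nabla f(\Theta^t)+A^\top(\Gamma^{t+1}+\omega\rho R^t),\\
\Theta_m^{t+1}&=\Theta_m^t-\eta\,\xi_m^tG_m^t.
\end{aligned}\tag{1}
$$
The *normalized step size* is
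$$s=\eta\,(L+\omega\rho\|A\|_{\rm op}^2).$$

RowFed is the case $\omega=1$, entered at the server step. Our $\eta$ is the ratio $\tau/r$ of Zhou, Li and Zheng, and our $r$ is their $r_p$. We use the minimizer of their surrogate function; their displayed formula for it interchanges $\Phi$ and $\Gamma$. Their step restriction implies $\eta\rho(M+1)<1$ and allows $s$ close to $1$.

For SROF, the $\Phi$-step thresholds each row of $A\Theta^t+\Gamma^t/\rho$. We use four standard facts about this map.

- It sends rows of norm at most $\lambda_d/\rho$ to zero.
- It moves no row by more than $\lambda_d/\rho$, so $\|\Gamma^{t+1}_{(d)}\|\le\lambda_d$.
- For MCP and SCAD, it fixes rows of norm at least $\gamma\lambda_d$.
- For $q=1$, it is piecewise affine with slopes in $\mathbb Q(\rho,\gamma)$.

*Independent participation at rate $r$* means that all $\xi_m^t$ are independent Bernoulli$(r)$ variables.

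## 3. Convergence Analysis: The Participation Boundary

### 3.1. Convergence above the Boundary

Assume that, conditionally on the past, client $m$ participates with a fixed probability $r_m\ge r$. Given a KKT pair, put
$$N_t=\sum_m\frac{\|\Theta_m^t-\Theta_m^\star\|^2}{2\eta r_m}+\frac{\|\Gamma^t-\Gamma^\star\|^2}{2\rho},$$
$$E_0=N_0+h(A\Theta^\star)+h^*(\Gamma^0)-\langle\Gamma^0,A\Theta^\star\rangle,$$
where $h^*$ is the convex conjugate. For the lasso penalty with $\Gamma^0=0$, we have $E_0=N_0+h(A\Theta^\star)$.

**Theorem 1 (Convergence).** *Consider a convex problem with $E_0<\infty$, and suppose that $\mathcal P>1$. Then $(\Theta^t,\Gamma^t)$ converges almost surely to a KKT pair. Moreover, for all $K>0$,*
$$\sum_{t\ge0}\mathbb E\big[\eta\|G^t\|^2+\rho\|R^t\|^2\big]\le\frac{C_\omega E_0}{\mathcal P-1},\qquad \Pr\Big(\sup_tN_t\ge K\Big)\le\frac{C_{\omega,s}E_0}{K}.\tag{2}$$
*The constants depend only on their subscripts.*

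In particular, the expected sum of squared iterate gaps is at most $C_\omega\eta E_0/(\mathcal P-1)$. For RowFed the condition reads $r>2/(6-3s)$. It asks for $r>2/3$ at $s=1$, and for $r>1/3$ as $s\to0$.

**Corollary 1 (Concave penalties).** *Consider MCP or SCAD, with $\mathcal P>1$. Let $\Theta^\star$ be the unique least-squares fit subject to $(A\Theta)_{(d)}=0$ for $d\in\mathcal A$. Suppose that its multiplier $\Gamma^\star$, supported on $\mathcal A$, can be chosen so that*
$$\|\Gamma^\star_{(d)}\|<\lambda_d\quad(d\in\mathcal A),\qquad \|(A\Theta^\star)_{(d)}\|>\gamma\lambda_d\quad(d\notin\mathcal A).$$
*If $\Gamma^0$ is supported on $\mathcal A$, then $\Pr(\Theta^t\to\Theta^\star)\ge1-CN_0$, where $C$ does not depend on the starting point.*

### 3.2. Divergence below the Boundary

**Theorem 2 (Almost sure divergence).** *Let $0<r<1$, $s>0$ and $\omega\ge1$ satisfy $\mathcal P<1$, and let $\eta,\rho>0$. There is a nonsingular matrix $A$ with $\eta\omega\rho\|A\|_{\rm op}^2\le s$ that has the following property. Take one scalar coordinate per client, $f=0$, and $h$ the indicator function of $\{0\}$. Under independent participation at rate $r$, every nonzero starting point satisfies*
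$$\liminf_{t\to\infty}t^{-1}\log\|(\Theta^t,\Gamma^t)\|>0\quad\text{almost surely}.$$

Theorems 1 and 2 also measure the slack in the usual choice $\omega=1/r$. For small steps, any $\omega\ge1$ exceeding $(1-r)/(2r)$ suffices, and $(1-r)/(2r)$ cannot be lowered. If one keeps $\omega=1/r$, the worst-case step limit is $s=(2+2r)/(2+r)$.

## 4. Lower Bounds for SROF: An Unreachable Oracle Estimator

Theorem 2 chooses the matrix $A$. We now keep the fusion matrix and choose only the data.

### 4.1. Technical Notation

**A ring of row-wise groups.** Take $q=1$, $p=2n$ and $M\ge n$, where $n$ is an odd prime. Place the first $n$ clients on a ring, with indices modulo $n$. Choose $\Theta^\star$ so that, for $m=1,\dots,n$:

- in row $m$, client $m$ has coefficient zero;
- in row $n+m$, clients $m$ and $m+1$ have the same coefficient.

Call these $2n$ zero entries of $A\Theta^\star$ *active*. Choose all other entries of $A\Theta^\star$ to have absolute value at least $B$, where $B$ is large.

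Each client on the ring has three coordinates involved in active constraints. Write $a_m,b_m,b'_m$ for their deviations from $\Theta^\star$, and let $x=(a,b,b')$. The active entries of $A\Theta$ are, up to sign,
$$A_0x=(a_m,\ b_m-b'_{m+1})_{m\le n}.$$

**Designs.** Put $\epsilon=\sqrt{r\eta\rho}$ and $\delta=\epsilon^{1/2}\kappa^{1/4}$, where $\kappa$ is a large constant. For $\mu_m\in[\epsilon^2,2\epsilon^2]$, define
$$x^\top Hx=\sum_{m=1}^n\big[\kappa(b_m-\delta a_m)^2+\kappa(b'_m-\delta a_m)^2+\mu_ma_m^2\big].$$
Let the Hessian of $f$ be $(\rho/\epsilon)(H\oplus I)$, with $I$ acting on the remaining coordinates. This matrix is positive definite and block diagonal over clients, so it arises from nonsingular designs $X_m$.

**The local recursion.** Let $y=(u,v)$ be the active multipliers times $\epsilon/\rho$, and put $K_0=A_0^\top A_0$. Let $P_m$ project onto the coordinates of client $m$. Near the solution, (1) will reduce to the following linear recursion for $z=(x,y)$:
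$$
\begin{gathered}
x^+=x-\frac\epsilon r\sum_m\xi_mP_m\mathsf Gz,\qquad y^+=y+\epsilon A_0x,\\
\mathsf Gz=Hx+A_0^\top y+(1+\omega)\epsilon K_0x.
\end{gathered}\tag{3}
$$
Each pair $(a_m,u_m)$ is a lightly damped oscillator, and random participation feeds energy into it. The fused rows pass this energy around the ring, which averages out the fluctuations of individual clients.

### 4.2. Theoretical Results

**Proposition 1.** *Let $0<r<1/(2\omega+1)$. There are $n,\kappa,\epsilon_0$, depending only on $(r,\omega)$, such that the following holds for $\epsilon\le\epsilon_0$. Under independent participation at rate $r$, recursion (3) grows exponentially, almost surely, from every $z^0\ne0$.*

**Theorem 3 (Failure at small step sizes).** *Let $0<r<1/(2\omega+1)$. There are $n,\sigma_0,C>0$, depending only on $(r,\omega)$, with the following property. Take any $M\ge n$, any $\eta\rho\le\sigma_0$, any $\lambda_1,\lambda_2>0$, and any of the three penalties. Then there are SROF data with $p=2n$, $q=1$, nonsingular designs and $\eta L\le C\sqrt{\eta\rho}$ such that:*

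1. *The objective has a unique global minimizer $\Theta^\star$. For MCP and SCAD the data are noiseless, and $\Theta^\star$ is both the true parameter and the oracle estimator.*
2. *Under independent participation at rate $r$, with $\Gamma^0=0$ and for Lebesgue-almost every $\Theta^0$,*
$$\Pr(\Theta^t\to\Theta^\star)=0.$$
3. *For the lasso penalty, the same runs satisfy $\limsup_t\|\Theta^{t+1}-\Theta^t\|>0$ almost surely.*

For large $M$, RowFed's own step restriction implies $\eta\rho\le\sigma_0$. At fixed $M$, the examples have $s\to0$ as $\eta\rho\to0$. Hence no upper bound on $s$ guarantees that RowFed converges when $r<1/3$.

The whole boundary is visible in SROF in a weaker sense: below it, the dimension-free stability estimate in (2) fails.

**Proposition 2.** *Fix $r,s,\omega$ with $\mathcal P<1$, and fix $\rho,K>0$. Take $p=q=1$, $X_m=1$, $Y_m=0$, and choose $\eta$ to give normalized step $s$. Start from $\Gamma^0=0$ and $\Theta_m^0=(-1)^m\varepsilon_M$, with $\varepsilon_M>0$ sufficiently small. Under independent participation at rate $r$, there is a fixed $T$ such that*
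$$\Pr(\|\Theta^T\|>K\|\Theta^0\|)\to1\quad\text{as }M\to\infty.$$

## 5. Conclusions

The surface $\mathcal P=1$ separates guaranteed convergence of (1) from almost sure divergence. Its small-step limit is attained by row-wise fusion data. Any positive participation rate can be accommodated on convex problems by a change at the server: for $s<2$, choose $\omega\ge1$ with $\omega>1/(r(2-s))-1/2$.

We do not treat the case $\mathcal P=1$, growing penalties, or time-varying participation probabilities. The data in Theorem 3 depend on $(\eta,\rho)$. For the fusion matrix with $r\ge1/(2\omega+1)$ and $\mathcal P<1$, we prove unbounded amplification of errors but not almost sure nonconvergence.

# Appendix

Auxiliary notation is local to each appendix. The positive constants $c,C$ may change from line to line.

## A. Proof of Theorem 1

Translate $(\Theta,\Phi,\Gamma)$ by $(\Theta^\star,A\Theta^\star,\Gamma^\star)$. Subtract from $f$ and $h$ their supporting affine functions at the solution, with slopes $\nabla f(\Theta^\star)$ and $\Gamma^\star$. This leaves (1) unchanged. Now $f,h,h^*$ are nonnegative and vanish at zero, and $E_0=N_0+h^*(\Gamma^0)$.

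Set
$$\beta=r(1-s/2),\qquad \theta=\frac{\omega+1}{1+\beta},$$
$$\Lambda_t=\mathcal L_{\omega\rho}(\Theta^t,\Phi^{t+1},\Gamma^t),\qquad V_t=N_t+\omega h^*(\Gamma^t)+\theta\Lambda_t.$$
The condition $\mathcal P>1$ gives $1\le\theta<\omega+\frac12$ and $s<4\omega/(2\omega+1)$.

### A.1. A Supermartingale

**Lemma 1.** *We have $V_0\le C_\omega E_0$ and $V_t\ge c_{\omega,s}N_t$. Moreover,*
$$\mathbb E_tV_{t+1}\le V_t-\frac{\mathcal P-1}4\big(\eta\|G^t\|^2+\rho\|R^t\|^2\big)-Q_t,$$
*where $Q_t=f(\Theta^t)+h(\Phi^{t+1})+h^*(\Gamma^{t+1})$.*

*Proof.* **Step 1: distance.** The primal part of $N_t$ has conditional expected increment $-\langle\Theta^t,G^t\rangle+\frac\eta2\|G^t\|^2$. Substitute $A\Theta^t=\Phi^{t+1}+R^t$. Convexity and $\Gamma^{t+1}\in\partial h(\Phi^{t+1})$ give
$$
\begin{aligned}
\langle\Theta^t,\nabla f(\Theta^t)\rangle+\langle\Phi^{t+1},\Gamma^{t+1}\rangle&\ge Q_t,\\
\langle\Phi^{t+1},\rho R^t\rangle&\ge h^*(\Gamma^{t+1})-h^*(\Gamma^t),\\
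\langle R^t,\Gamma^{t+1}\rangle&=\frac{\|\Gamma^{t+1}\|^2-\|\Gamma^t\|^2}{2\rho}+\frac\rho2\|R^t\|^2.
\end{aligned}
$$
Hence the conditional expected increment of $N_t+\omega h^*(\Gamma^t)$ is at most
$$\tfrac\eta2\|G^t\|^2-(\omega+\tfrac12)\rho\|R^t\|^2-Q_t.\tag{4}$$

**Step 2: Lagrangian.** Up to terms not involving $\Phi$,
$$\mathcal L_{\omega\rho}=\omega\mathcal L_\rho-(\omega-1)[h(\Phi)-\langle\Gamma,\Phi\rangle].$$
The minimality of $\Phi^{t+1}$ and the Fenchel–Young inequality therefore give, for every $\Phi$,
$$\Lambda_t\le\mathcal L_{\omega\rho}(\Theta^t,\Phi,\Gamma^t)+(\omega-1)\big[h(\Phi)+h^*(\Gamma^t)-\langle\Gamma^t,\Phi\rangle\big].\tag{5}$$
Apply this at time $t+1$ with $\Phi=\Phi^{t+1}$, where the bracket vanishes. The multiplier step raises $\mathcal L_{\omega\rho}$ by $\rho\|R^t\|^2$. The client step is a partial gradient step on $\mathcal L_{\omega\rho}(\cdot,\Phi^{t+1},\Gamma^{t+1})$, whose gradient is $(s/\eta)$-Lipschitz. Thus
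$$\mathbb E_t\Lambda_{t+1}\le\Lambda_t+\rho\|R^t\|^2-\beta\eta\|G^t\|^2.\tag{6}$$
Add $\theta$ times (6) to (4). The drift bound follows from
$$\theta\beta-\tfrac12=\omega+\tfrac12-\theta=\frac{\mathcal P-1}{2(1+\beta)}.$$

**Step 3: comparison with distance.** Let $D$ and $Y$ be the primal and dual parts of $N_t$. Then $|\langle\Gamma^t,A\Theta^t\rangle|\le2\sqrt{sDY/\omega}$. Taking $t=0$ and $\Phi=0$ in (5) gives $\Lambda_0\le4N_0+(\omega-1)h^*(\Gamma^0)$, which bounds $V_0$.

For the lower bound, use
$$\omega h^*(\Gamma^t)+\theta h(\Phi^{t+1})\ge\tfrac12\langle\Gamma^t,A\Theta^t-R^t\rangle$$
and minimize over $R^t$. This yields
$$V_t\ge D+\Big(1-\frac{(\theta-1/2)^2}{\theta\omega}\Big)Y-\sqrt{\frac{sDY}\omega}\ \ge\ D+\frac Y{2\omega+1}-\sqrt{\frac{sDY}\omega}.$$
The last form is positive definite in $(\sqrt D,\sqrt Y)$, because $s/\omega<4/(2\omega+1)$. ∎

### A.2. Details of Proof for Theorem 1 and Corollary 1

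Summation and the maximal inequality for nonnegative supermartingales give (2). Almost surely, $V_t$ converges, the iterates are bounded, and $G^t,R^t,Q_t\to0$. The graph of $\partial h$ is closed, so every cluster point is a KKT pair.

Also $V_t-N_t\to0$, so $N_t$ converges almost surely for each fixed KKT pair. Since $\sqrt{N_t}$ is a distance in a fixed norm, passing to a countable dense set gives this simultaneously for all KKT pairs. Applying it to a cluster point proves convergence.

For the corollary, let $h_0$ be the indicator function of $\{\Phi:\Phi_{(d)}=0\text{ for }d\in\mathcal A\}$. By the thresholding facts, the iterations for $h$ and $h_0$ agree in a fixed neighborhood of $(\Theta^\star,\Gamma^\star)$. For $h_0$ we have $E_0=N_0$. By (2), that iteration stays in the neighborhood with probability at least $1-CN_0$. Its primal limit is $\Theta^\star$. ∎

## B. Proof of Theorem 2

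Choose $s'\in(0,s)$ close to $s$, with $s'\ne1$. Then choose $\delta\in(0,1)$ so small that, with $s_-=s'(1-\delta)$,
$$s'(1+\delta)\le s,\qquad 2s'\delta\le\min\{1,|1-s'|\},\qquad(2\omega+1)r(1-s_-/2)<1.$$
Let $M$ be a large power of two. Let $W$ be the symmetric orthogonal Sylvester–Hadamard matrix, with entries $\pm M^{-1/2}$. Put
$$S=(s'/\omega)(I+\delta W),\qquad A=(S/(\eta\rho))^{1/2}.$$
With $x=\Theta$, $v=\eta A^\top\Gamma$, $z=(x,v)$ and $\Xi=\operatorname{diag}(\xi_m)$, iteration (1) becomes
$$g=v+(1+\omega)Sx,\qquad x^+=x-\Xi g,\qquad v^+=v+Sx.\tag{7}$$
Since $x^+=(I-\omega\Xi S)x-\Xi v^+$, the step matrices and their inverses have bounded operator norms. No constant in this appendix depends on $M$ or on the parameter $\zeta$ introduced below.

### B.1. Growth in Mean Square

**Lemma 2.** *There is $\alpha>1$ such that, for every symmetric $S$ with $s_-I\preceq\omega S\preceq sI$, recursion (7) with $v^0=0$ satisfies $\mathbb E\|z^T\|^2\ge c\alpha^T\|z^0\|^2$.*

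*Proof.* Choose $\theta>\omega+\frac12$ with $\theta r(1-s_-/2)<\frac12$. Put
$$V(z)=\frac{\|x\|^2}{2r}+\frac12v^\top S^{-1}v+\theta\Big(\langle v,x\rangle+\frac\omega2x^\top Sx\Big).$$
The first two terms have expected increment $\frac12\|g\|^2-(\omega+\frac12)x^\top Sx$. The term in parentheses has increment $x^\top Sx-\|\Xi g\|^2+\frac\omega2(\Xi g)^\top S\,\Xi g$. Therefore
$$\mathbb EV(z^+)-V(z)\ge\big(\tfrac12-\theta r(1-\tfrac{s_-}2)\big)\|g\|^2+(\theta-\omega-\tfrac12)x^\top Sx\ge c\|z\|^2.$$
Since $V\le C\|z\|^2$, we obtain $\mathbb EV(z^+)\ge\alpha V(z)$ for some $\alpha>1$. Finally, $V(x,0)\ge\|x\|^2/2$. ∎

### B.2. Spreading over Many Clients

For small $\zeta>0$, call client $m$ *light* if $|g_m|\le\zeta\|z\|$. Call $z\ne0$ *spread* if $\sum_{m\text{ light}}g_m^2\ge c_0\|z\|^2$.

**Lemma 3.** *There are $c_0,c>0$ such that, for small $\zeta$ and $M\ge M_0(\zeta)$, one of $z^0,\dots,z^3$ is spread with probability at least $c$, from every $z^0\ne0$.*

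*Proof.* Normalize $\|z^0\|=1$. Let $\bar g^t=\mathbb Eg^t$, and let $\Delta$ denote the forward difference in $t$. From (7),
$$\Delta\bar g^0=Sx^0-r(1+\omega)S\bar g^0,\qquad \Delta^2\bar g^t=-rSe^t,\quad\text{where } e^t=\bar g^t+(1+\omega)\Delta\bar g^t.\tag{8}$$
Let $J=\{m:\max_{t\le3}|\bar g_m^t|>\zeta^2\}$. For large $M$ we have $|J|\le C\zeta^{-4}\le\sqrt M/2$, so $\|W_{JJ}\|_{\rm op}\le1/2$. Since $\|We\|=\|e\|$, every vector $e$ satisfies
$$\|e\|\le2\|e_{J^c}\|+2\|(We)_{J^c}\|.$$

Put $\vartheta=\max_{t\le3}\|\bar g^t_{J^c}\|$. By (8), both $e^t$ and $We^t$ have norm $O(\vartheta)$ outside $J$ for $t=0,1$. Hence $e^0,e^1=O(\vartheta)$. It follows in turn that $\Delta^2\bar g^0$, $\Delta\bar g^0$, $\bar g^0$, $x^0$ and $v^0$ are $O(\vartheta)$. Thus $\vartheta\ge c$.

Choose $t$ attaining $\vartheta$, so that $\mathbb E\langle\bar g^t_{J^c},g^t_{J^c}\rangle\ge c$. The entries of $g^t$ that are not light have $\ell_1$-norm at most $C/\zeta$, so they contribute at most $C\zeta$ to this inner product. The light part therefore has expected norm at least $c$. Since $\|g^t\|$ and $\|z^t\|$ are bounded, the claim follows. ∎

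**Lemma 4.** *If $z^0$ is a spread unit vector, then $\Pr(\|z^{T+1}\|^2\ge c\alpha^T)\ge1-C_T\zeta^2$.*

*Proof.* Let $\mathbf e_m$ be the unit vector of the coordinate $x_m$. Write
$$z^1=z'-\sum_{m\text{ light}}(\xi_m^0-r)g_m\mathbf e_m,$$
where $z'$ depends only on the coins of the other clients. Let $\Pi$ be the product of the next $T$ step matrices. Let $U$ have columns $g_m\mathbf e_m$ for light $m$, so that $\|U\|_{\rm op}\le\zeta$ and $\|U\|\le C$. Put $F=\|\Pi U\|^2$.

Given $(z',\Pi)$, the variable $\|\Pi z^1\|^2$ is a quadratic polynomial in independent, bounded, centered variables. Its mean is at least $r(1-r)F$. Its variance is at most
$$C\|U^\top\Pi^\top\Pi z'\|^2+C\|U^\top\Pi^\top\Pi U\|^2\le C_T\zeta^2.$$
Lemma 2 gives $\mathbb EF\ge c\alpha^T$.

Changing the coin of client $j$ in round $t$ changes $\Pi U$ by a rank-one matrix $a\,b_{jt}^\top$ with $\|a\|\le C_T$. Here $b_{jt}$ lists the $j$th entry of $g^t$ along the trajectories started from the columns of $U$. Thus $\|b_{jt}\|\le C_T\zeta$ and $\sum_j\|b_{jt}\|^2\le C_T$. Since $\|\Pi U\|_{\rm op}\le C_T\zeta$, the change in $F$ is at most $C_T\zeta\|b_{jt}\|$. The Efron–Stein inequality gives $\operatorname{Var}F\le C_T\zeta^2$. Two applications of Chebyshev's inequality finish the proof. ∎

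### B.3. Details of Proof for Theorem 2

Divide time into cycles: wait for a spread state, then run $T+1$ more rounds. By Lemma 3, the waiting times have uniformly geometric tails. Each round changes $\log\|z\|^2$ by at most $C$. By Lemma 4, the conditional expected gain over a cycle is at least
$$T\log\alpha-C-C_T\zeta^2.$$
Choose $T$, then $\zeta$, then $M$, so that this is at least $1$.

The cycle gains and lengths have uniformly exponential conditional tails. The strong law for martingale differences gives linear growth of $\log\|z\|$ at the ends of cycles, and the first $k$ cycles take $O(k)$ rounds. The $k$th cycle has length $O(\log k)$ almost surely, so the growth holds at all times. ∎

## C. Proof of Theorem 3

Put $Z=\operatorname{diag}(\xi_m/r-1)_{m\le n}$. Its diagonal entries are independent and centered, with variance $\varsigma^2=(1-r)/r>2\omega$. Fix an odd prime $n$ such that
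$$3\chi:=\varsigma^2/2-\omega-2\varsigma^2/n>0.$$
We choose $\kappa$ in Lemma 6 and then take $\epsilon$ small. Constants may depend on $r,\omega,n,\kappa$, but not on $\epsilon$. In one-step estimates we normalize $\|z\|=1$. The symbol $O_0(\cdot)$ denotes a term of the indicated size whose conditional mean is zero.

### C.1. A Normal Form

Let $\ell=(b,b',v)$ and $\mathsf C\ell=\kappa(b+b')$. Let $\Omega$ act on each triple $(b_m,b'_{m+1},v_m)$ by
$$(b,b',v)\mapsto(-\kappa b-v,\ -\kappa b'+v,\ b-b').$$
Each block has characteristic polynomial $(\lambda+\kappa)(\lambda^2+\kappa\lambda+2)$, so all eigenvalues of $\Omega$ have negative real part. Define
$$\mathsf L=\mathsf C(iI-\Omega)^{-1},\qquad w=a+iu+\delta\mathsf L\ell\in\mathbb C^n.$$
Then $\|z\|\asymp\|w\|+\|\ell\|$. Let $J$ be the adjacency matrix of the ring.

**Lemma 5.** *With $\alpha=2\kappa^{3/2}/(\kappa^2+1)$ and $\beta=\kappa^{5/2}/(\kappa^2+1)$,*
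$$\ell^+=\ell+\epsilon\Omega\ell+\epsilon\delta\mathsf C^\top a+O_0(\epsilon)+O(\epsilon^2),\tag{9}$$
$$w^+=(1+i\epsilon)w-\epsilon Z\operatorname{Im}w-\epsilon^2(1+\omega+\alpha+i\beta J)\operatorname{Re}w+O_0(\epsilon^{3/2})+O(\epsilon^{5/2}).\tag{10}$$

*Proof.* Equation (9) is read off from (3), as is
$$(a+iu)^+=(1+i\epsilon)(a+iu)-\epsilon Zu+\epsilon\delta\mathsf C\ell-\big[(1+\omega)\epsilon^2+2\kappa\epsilon\delta^2\big]a+O_0(\epsilon^{3/2})+O(\epsilon^3).$$
Add $\delta\mathsf L$ times (9), and use $\mathsf C+\mathsf L\Omega=i\mathsf L$. The solution of $(iI-\Omega)\ell=\mathsf C^\top a$ has
$$b_m=\frac{\kappa(\kappa a_m-ia_{m+1})}{\kappa^2+1},\qquad b'_m=\frac{\kappa(\kappa a_m-ia_{m-1})}{\kappa^2+1}.$$
Hence $\delta^2(\mathsf{LC}^\top-2\kappa I)=-\epsilon(\alpha I+i\beta J)$. Replacing $a$ and $u$ by $\operatorname{Re}w$ and $\operatorname{Im}w$ changes only the error terms. ∎

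Let $\mathsf P\succ0$ solve $\mathsf P\Omega+\Omega^\top\mathsf P=-I$. Put $\psi(z)=\ell^\top\mathsf P\ell/\|w\|^2\in[0,\infty]$.

### C.2. Positive Logarithmic Drift

**Lemma 6.** *For large $\kappa$ and then small $\epsilon$, there is a function $\Psi$ with $|\Psi(w)-\log\|w\|^2|\le C$ such that*
$$\mathbb E\Psi(w^+)-\Psi(w)\ge\chi\epsilon^2\quad\text{whenever }\psi(z)\le3.$$

*Proof.* **Step 1: the generator.** Let $\varphi$ be smooth away from zero and invariant under $w\mapsto e^{it}w$. Suppose that rescaling $w$ changes $\varphi$ only by a constant. Expanding $\varphi(e^{-i\epsilon}w^+)$ by (10) gives, on $\{\psi\le3\}$,
$$\mathbb E\varphi(w^+)-\varphi(w)=\epsilon^2\mathcal G\varphi(w)+O(\epsilon^{5/2}),$$
where, with $e_m$ the real coordinate vectors,
$$\mathcal G\varphi=D\varphi\big[\tfrac12w-(1+\omega+\alpha+i\beta J)\operatorname{Re}w\big]+\frac{\varsigma^2}2\sum_m(\operatorname{Im}w_m)^2D^2\varphi[e_m,e_m].$$
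Averaging over the phase of $w$ gives
$$\overline{\mathcal G}\varphi=-\tfrac12D\varphi[(\omega+\alpha)w+i\beta Jw]+\mathcal Q\varphi.$$
Here $\mathcal Q$ is the averaged second-order term, which does not depend on $\kappa$.

Let $\varphi_0=\log\|w\|^2$ and $F(w)=\sum_m|w_m|^4/\|w\|^4$. The phase averages of $(\operatorname{Im}w_m)^2$ and $(\operatorname{Re}w_m\operatorname{Im}w_m)^2$ are $|w_m|^2/2$ and $|w_m|^4/8$. Therefore
$$\overline{\mathcal G}\varphi_0=\frac{\varsigma^2}2-\omega-\alpha-\frac{\varsigma^2}4F.\tag{11}$$

**Step 2: the ring makes $F$ small on average.** The eigenvalues of $J$ are $\nu_k=2\cos(2\pi k/n)$ for $0\le k\le(n-1)/2$. A relation $\nu_j+\nu_k=\nu_{j'}+\nu_{k'}$ gives an integer polynomial of degree less than $n$ that vanishes at $e^{2\pi i/n}$ and has coefficient sum zero. Since $n$ is prime, this polynomial is a constant multiple of $1+X+\dots+X^{n-1}$, and hence is zero. Thus $\{j,k\}=\{j',k'\}$.

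The spectral components $w^{(k)}$ of $w$ satisfy $|w_m^{(k)}|^2\le2\|w^{(k)}\|^2/n$. The time average $\bar F(w)$ of $F(e^{-itJ}w)$ therefore obeys
$$\bar F(w)\le\frac2{\|w\|^4}\sum_m\Big(\sum_k|w_m^{(k)}|^2\Big)^2\le\frac8n.$$

**Step 3: correctors.** Write $F(e^{-itJ}w)=\sum_\nu F_\nu(w)e^{i\nu t}$, a finite sum, and set $\varphi_1=\sum_{\nu\ne0}F_\nu/(i\nu)$. This function is real, smooth, invariant under phase and scale, and independent of $\kappa$. It satisfies $D\varphi_1[-iJw]=F-\bar F$.

For $\varphi=\varphi_0+\varsigma^2\varphi_1/(2\beta)$, equation (11) gives
$$\overline{\mathcal G}\varphi=\frac{\varsigma^2}2-\omega-\alpha-\frac{\varsigma^2}4\bar F+\frac{\varsigma^2}{2\beta}\mathcal Q\varphi_1.$$
As $\kappa\to\infty$, we have $\alpha\to0$ and $\beta\to\infty$. Fix $\kappa$ so that $\overline{\mathcal G}\varphi\ge2\chi$.

The same construction for the flow $w\mapsto e^{it}w$ gives a smooth scale-invariant $\varphi_2$ with $D\varphi_2[iw]=\mathcal G\varphi-\overline{\mathcal G}\varphi$. By (10), its expected increment is $\epsilon D\varphi_2[iw]+O(\epsilon^2)$. Thus $\Psi=\varphi-\epsilon\varphi_2$ has expected increment $\epsilon^2\overline{\mathcal G}\varphi+O(\epsilon^{5/2})$. ∎

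### C.3. Return to the Region of Positive Drift

**Lemma 7.** *Let $T_1=\lceil\epsilon^{-2}\rceil$. For small $\epsilon$, every $z^0\ne0$ and every $t\ge T_1$, we have $\Pr(\psi(z^t)>3)\le\epsilon^3$.*

*Proof.* **Step 1: leaving is unlikely.** On $\{\psi\le3\}$, Lemma 5 gives
$$|\psi^+-\psi|\le C\epsilon,\qquad\mathbb E\psi^+-\psi=-\epsilon\|\ell\|^2/\|w\|^2+O(\epsilon^{3/2}).$$
Hence $e^{c\psi/\epsilon}$ is a supermartingale while $1<\psi\le3$, for a small constant $c$. An excursion from $\{\psi\le1\}$ begins below $2$, so it exceeds $3$ with probability at most $e^{-c/\epsilon}$. From $\psi\le1$, the probability of exceeding $3$ within $T_1$ rounds is therefore at most $T_1e^{-c/\epsilon}$.

**Step 2: oscillator states survive.** Let $\Pi$ be a product of $T_2=\lceil\epsilon^{-3/2}\rceil$ independent step matrices. Let $z_\circ$ be a unit vector with $\ell=0$. Until $\psi$ exceeds $3$, the increments of $\log\|w\|^2$ are $O(\epsilon)$, with conditional mean $O(\epsilon^2)$. Their stopped sum over $T_2$ rounds tends to zero in probability as $\epsilon\to0$, uniformly in $z_\circ$. With Step 1,
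$$\Pr(\|\Pi z_\circ\|\ge1/4)\ge1/2.\tag{12}$$

**Step 3: every state excites an oscillator.** Let $\mathsf B(\xi)$ be the step matrix of (3). For a finite sequence $\pi$ of participation patterns, let $\mathsf B_\pi$ be the corresponding product. We claim that for every unit $z$, some $z_\circ$ as in Step 2 is a linear combination of the vectors $\mathsf B_\pi z$, $0\le|\pi|\le10$, with coefficients bounded by $\epsilon^{-C}$.

Start from the identities
$$\mathsf B(0)z-z=\epsilon(0,A_0x),\qquad \mathsf B(0)z-\mathsf B(e_m)z=(\epsilon/r)(P_m\mathsf Gz,0).$$
They express $(P_m\mathsf Gz,0)$ and $(P_mK_0x,0)$ through products of length at most two. On vectors $(x,0)$ they also give $(P_mHx,0)$.

At $\epsilon=0$, the map $z\mapsto(\mathsf Gz,K_0x)$ is injective. Indeed, $K_0x=0$ gives $A_0x=0$ and $a=0$. Then $\langle x,\mathsf Gz\rangle=0$ gives $b=b'=0$, and $A_0^\top y=0$ gives $y=0$. For small $\epsilon$ we therefore obtain a vector $(x',0)$ supported on one client $m$, with $\|x'\|\ge c$.

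The matrix $2K_0-K_0^2$ is the projection onto the $a$-coordinates. If the $a_m$-coordinate of $x'$ is its largest, apply this projection. If the largest is $b_m$, first apply $HP_{m+1}K_0$, which produces an $a$-coordinate of size $\kappa\delta|b_m|$. For $b'_m$, use $HP_{m-1}K_0$. Normalizing proves the claim.

There are boundedly many sequences $\pi$, and each has probability at least $r^{10n}$. By (12) and the triangle inequality, one of them satisfies $\Pr(\|\Pi\mathsf B_\pi z\|\ge\epsilon^C)\ge c$. So for each unit $z^0$ there is a deterministic $t\in[T_2,T_2+10]$ with
$$\Pr(\|z^t\|\ge\epsilon^C)\ge c.\tag{13}$$

**Step 4: return.** Let $\tau$ be the first time that $\psi\le1$. Before $\tau$ we have $\|z\|^2\le C\ell^\top\mathsf P\ell$. By (9), the expectation of $\ell^\top\mathsf P\ell$ then contracts by a factor $1-c\epsilon$ in each round. Hence
$$\mathbb E[\|z^t\|^2;\tau>t]\le Ce^{-c\epsilon t}.$$
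Markov's inequality and (13) give $\Pr(\tau\le T_2+10)\ge c$. By the Markov property, $\Pr(\tau>T_1)\le e^{-c/\sqrt\epsilon}$. Together with Step 1, this proves the claim at $t=T_1$, uniformly in $z^0$. Later times follow from the Markov property. ∎

### C.4. Proof of Proposition 1

The step matrices are $I+O(\epsilon)$, so $\log\|z^t\|^2$ has bounded increments. Define $\widetilde\Psi(z)=\Psi(w)$ when $\psi\le4$, and $\widetilde\Psi(z)=\log\|z\|^2$ otherwise. Then $\widetilde\Psi-\log\|z\|^2$ is bounded.

By Lemmas 6 and 7, the expected increment of $\widetilde\Psi$ at each time $t\ge T_1$ is at least $\chi\epsilon^2(1-\epsilon^3)-C\epsilon^3>0$. Hence there is a fixed $T$ with
$$\mathbb E\log\|z^T\|^2\ge\log\|z^0\|^2+1\quad\text{for all }z^0\ne0.$$
The strong law for bounded martingale differences, applied in blocks of length $T$, completes the proof. ∎

### C.5. Details of Proof for Theorem 3

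**Step 1: responses.** Use the designs of Section 4.1, with $\sigma_0=\epsilon_0^2/r$. They satisfy $\eta L\le C\epsilon$. Let $\Gamma_d^\star=\lambda_d\operatorname{sign}(A\Theta^\star)_d$ for the lasso, with $\operatorname{sign}0=0$. Let $\Gamma^\star=0$ for MCP and SCAD. Choose the responses so that $\nabla f(\Theta^\star)=-A^\top\Gamma^\star$.

For the lasso, strict convexity makes $\Theta^\star$ the unique minimizer. For MCP and SCAD the data are noiseless, so $\Theta^\star$ is the oracle estimator, and $h(A\Theta^\star)$ is constant for large $B$. Any $\Theta$ with no larger objective has $f(\Theta)\le h(A\Theta^\star)$. Its distance from $\Theta^\star$ is therefore bounded independently of $B$. For large $B$, all its inactive entries lie on the flat part of the penalty. This gives $h(A\Theta)\ge h(A\Theta^\star)$, so $f(\Theta)=0$ and $\Theta=\Theta^\star$.

**Step 2: no exact landing.** Take $\mu_m=\epsilon^2$ for $m\ge2$. Take $\mu_1$ transcendental over the countable field $\mathbb F=\mathbb Q(\eta,\rho,\omega,\gamma,\epsilon,\delta,\kappa)$.

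Fix the participation patterns and the affine pieces of the thresholding maps used up to time $t$. The iterates are then affine in $\Theta^0$, and their derivatives with respect to $a_1^0$ lie in $\mathbb F[\mu_1]$. Let $k$ be the number of rounds in which client 1 has participated. By induction, the derivative of $a_1^t$ has degree exactly $k$, and all other derivatives have degree at most $k$. Indeed, $\mu_1$ enters the linear part only through the term $-(\epsilon/r)\xi_1\mu_1a_1$ in the update of $a_1$.

Thus $a_1^t$ is a nonconstant affine function of $\Theta^0$. There are countably many choices of $t$, patterns and pieces. So for $\Theta^0$ outside a countable union of hyperplanes, $a_1^t\ne0$ at every time on every run.

**Step 3: convergence would force recursion (3).** The vector $G^t$ is determined before $\xi^t$ is drawn. By the conditional Borel–Cantelli lemma,
$$\Theta^{t+1}-\Theta^t\to0\quad\Longrightarrow\quad G^t\to0\qquad\text{almost surely}.\tag{14}$$
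Suppose that $\Theta^t\to\Theta^\star$. Since the multipliers are bounded and $B$ is large, every inactive multiplier eventually equals $\Gamma_d^\star$. The rows of $A_0$ are independent, so (14) gives $(1+\omega)y^{t+1}-\omega y^t\to0$. Hence $y^t\to0$, and the active entries of $\Phi^t$ eventually vanish.

From some time $t_0$ onward, $z^t$ therefore follows (3) and tends to zero. But $z^{t_0}\ne0$ by Step 2. For each fixed $t_0$, Proposition 1 shows that this event has probability zero. A countable union proves part 2.

**Step 4: the lasso.** Suppose that $\Theta^{t+1}-\Theta^t\to0$. By (14), boundedness of the multipliers and strong convexity, $\Theta^t$ is bounded. Let $\Theta^{t_k}\to\bar\Theta$. Then $\Theta^{t_k+j}\to\bar\Theta$ for each fixed $j$.

The multiplier step projects $\Gamma_d^t+\rho(A\Theta^t)_d$ onto $[-\lambda_d,\lambda_d]$. Fix $j$ large and put $t=t_k+j$. If $(A\bar\Theta)_d\ne0$, then
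$$\Gamma_d^t=\Gamma_d^{t+1}=\lambda_d\operatorname{sign}(A\bar\Theta)_d$$
for large $k$. If $(A\bar\Theta)_d=0$, then $\Gamma_d^{t+1}-\Gamma_d^t\to0$. Passing to a subsequential limit in $G^t\to0$ gives $0\in\nabla f(\bar\Theta)+A^\top\partial h(A\bar\Theta)$.

Every cluster point is thus $\Theta^\star$, so $\Theta^t\to\Theta^\star$. By part 2, this has probability zero. ∎

## D. Proof of Proposition 2

Let $(\tilde x^t,\tilde v^t)$ follow the scalar version of (7) with $S=s/\omega$, started at $(1,0)$. The proof of Lemma 2 applies with $s_-=s$ and shows that its second moment grows exponentially. Since $\tilde v^t=(s/\omega)\sum_{j<t}\tilde x^j$, there is a $T$ with $\mathbb E(\tilde x^T)^2>K^2$.

For small $\varepsilon_M$, the thresholding step returns zero during the first $T$ rounds. Since $\eta L\to0$, the step matrices then differ by $o(1)$ in operator norm from those of (7) with
$$S=(s/\omega)(I-\mathbf 1\mathbf 1^\top/M).$$

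Compare this with the decoupled recursion $S=(s/\omega)I$, using the same coins. Its solution is $\hat x_m^t=(-1)^m\varepsilon_M\tilde x_m^t$, where the $\tilde x_m$ are independent copies of the scalar process. For $t\le T$,
$$\|\mathbf 1\mathbf 1^\top\hat x^t/M\|=O_P(\varepsilon_M)=o_P(\|\Theta^0\|).$$
The step matrices have bounded norms, so $\|\Theta^T-\hat x^T\|=o_P(\|\Theta^0\|)$. By the law of large numbers, $\|\Theta^T\|^2/\|\Theta^0\|^2\to\mathbb E(\tilde x^T)^2>K^2$ in probability. ∎
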